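# The Oracle Inequality for the OWL Estimator with Linear Weights: a Linear Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2023) gives an oracle inequality for the Ordered-Weighted-LASSO (OWL) estimator with linearly decreasing weights. It assumes subgaussian data with independent centered scores, sparsity, a restricted eigenvalue condition, and prescribed rates for the two tuning parameters. This paper gives a short, self-contained proof under those hypotheses. We replace the sorted penalty by one linear function that touches it at the true coefficient, and then read off the bound coordinate by coordinate. The argument keeps the original constant, removes the remainder term, and needs the restricted eigenvalue condition only for sets no larger than the true support. The same comparison, made at a different point, proves the grouping theorem of that paper.

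*JEL classification:* C13 C55 G12

*Keywords:* OWL, OSCAR, LASSO, Oracle Inequality, Restricted Eigenvalue, Grouping

## 1 Introduction

Candidate factors for the cross section of returns are numerous and often strongly correlated. Sun (2023) proposes to estimate their risk prices with the OWL estimator, which puts larger penalty weights on larger coefficients. The main theoretical result there is an oracle inequality (Theorem 2.2), from which consistency follows. A second result (Theorem 2.1) says that sufficiently similar factors receive equal coefficients. In both cases the difficulty is that the weight attached to a coefficient depends on its rank, and ranks change as the coefficients move.

In this paper we never track the ranks. The penalty is a maximum of linear functions. To compare the estimator with another point, it is enough to keep one linear function that attains the maximum at that point. This yields a single inequality, Lemma 1, which we use in two ways.

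First, we make the comparison at the true coefficient. Under the assumptions and tuning rates of Sun (2023), recalled in Section 2.2.2, each coordinate of the linear function has magnitude close to the smallest weight, and each coordinate of the noise is much smaller. One coordinatewise bound then gives both the cone condition and the size of the error. The remainder term carried through the original proof never arises.

Second, we make the comparison at a point next to the estimator. This gives the grouping property, with no probabilistic assumptions and without the transfer principle on which the original proof rests.

**Related literature**

The penalty with linear weights is the OSCAR of Bondell and Reich (2008), who proved a grouping result for it. General sorted weights are studied by Bogdan et al. (2013) and by Figueiredo and Nowak (2014, 2016). Our grouping proof takes from the latter authors the idea of moving two coefficients toward each other. The journal version of the source paper is Sun (2024). Sun (2025) also treats the oracle inequality, and Medeiros and Sun (2026) allow dependent and heavier-tailed data. We have not examined the proofs in these three articles, and all references to Sun's statements and proofs are to the 2023 text.

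For the LASSO, the argument from a cone condition to an error bound is standard; see Bickel et al. (2009) and Bühlmann and van de Geer (2011, Chapter 6). Van de Geer (2014) extends it to weakly decomposable norms, and Stucky and van de Geer (2017) treat the sorted norm in that framework. Bellec et al. (2018) obtain minimax rates for a different choice of sorted weights.

The individual devices used here are known. The formula for the penalty as a maximum appears in Bellec et al. (2018, equation (2.3)) and, with signs, in Hejný et al. (2024, Appendix A.2). Bellec et al. (2018) also use the permutation that sorts the target vector. Choosing a subgradient at the target that is aligned with the error off the support is the device of, for example, Koltchinskii et al. (2011). Our noise bound is the classical exponential moment argument behind Bernstein's inequality. What we add is their combination into one short argument for both of Sun's theorems, and the observation that the assumed tuning rates make the remainder unnecessary.

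Section 2 states the results and compares the proofs, and Section 3 concludes. Appendix A proves the comparison inequality, and Appendix B deduces the theorems.

## 2 Methodology

### 2.1 Model

There are $N$ test assets with excess returns $R$, and $K$ factors $f$. Write $\mu_R$ for the vector of mean returns and $C=\mathrm{Cov}(R,f)$ for the $N\times K$ covariance matrix, with columns $C^{(j)}$. The risk prices $b^0$ and the pricing errors $\epsilon$ satisfy

$$\mu_R=Cb^0+\epsilon. \tag{1}$$

Only the grouping property uses the fact that $C$ is a covariance matrix. For the oracle inequality, (1) is a linear model with a possibly random design.

### 2.2 The Ordered-Weighted-LASSO (OWL) estimator

Given $\lambda_1,\lambda_2\ge0$, put $\omega_i=\lambda_1+(K-i)\lambda_2$. Let $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ be the sorted absolute values of $b\in\mathbb R^K$. Throughout, $\hat b$ is any minimizer of

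$$\theta\|\mu_R-Cb\|_2^2+\Omega_\omega(b),\qquad \Omega_\omega(b)=\sum_{i=1}^K\omega_i|b|_{[i]}. \tag{2}$$

Sun (2023) takes $\theta=1/2$ for the grouping property and $\theta=1$ for the oracle inequality (equations (7) and (10) there). We keep both conventions, as well as the numbering of the results.

#### 2.2.1 The grouping property

Let $\sigma(\cdot)$ denote standard deviation, and let $\sigma_R=(\sigma(R_1),\dots,\sigma(R_N))'$. The second moments may be population moments, or sample moments with a common divisor.

**Theorem 2.1** (Grouping). *Let $\theta=1/2$ and $C=\mathrm{Cov}(R,f)$. If $\sigma(f_i-f_j)\,\|\mu_R\|_2\,\|\sigma_R\|_2<\lambda_2$, then $\hat b_i=\hat b_j$.*

Proof: see Appendix B.1.

**Corollary 2.1.** *In the same setting, if $i\ne j$ and $\sigma(f_i+f_j)\,\|\mu_R\|_2\,\|\sigma_R\|_2<\lambda_2$, then $\hat b_i=-\hat b_j$.*

Proof: see Appendix B.2.

#### 2.2.2 Asymptotic properties

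Limits are taken as $N,K\to\infty$. Put $\hat\Sigma=C'C/N$, $\zeta_{i,j}=\epsilon_iC_i^{(j)}$ and $\zeta_j=\sum_{i=1}^N\zeta_{i,j}$. Let $s_0$ be the support of $b^0$, and let $S=|s_0|$. For an index set $T$, the vector $b_T$ agrees with $b$ on $T$ and is zero elsewhere.

**Assumption 1** (Random variables). *For each $j$, the variables $\zeta_{1,j},\dots,\zeta_{N,j}$ are i.i.d. with mean zero. There are constants $c_1,c_2>0$ such that $\mathbb P(|\epsilon_i|>u)$ and $\mathbb P(|C_i^{(j)}|>u)$ are at most $c_1e^{-c_2u^2}$ for all $i,j$ and all $u>0$.*

**Assumption 2** (Sparsity). *$S\sqrt{(\log K)/N}\to0$.*

**Assumption 3** (Restricted eigenvalue). *There is $\phi_0>0$, possibly depending on $C$, such that*

$$\phi_0^2\|b_T\|_2^2\le b'\hat\Sigma b\quad\text{whenever}\quad |T|=\min(S,K-1)\ \text{ and }\ \|b_{T^c}\|_1\le3\|b_T\|_1. \tag{3}$$

The first two assumptions are those of Sun (2023). The third is weaker, since that paper requires (3) for every $T$ with $|T|<K$. In particular, the constant $\phi_0$ defined there may be used here.

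**Theorem 2.2** (Oracle inequality). *Let $\theta=1$, and let model (1) and Assumptions 1–3 hold. Fix $\kappa>12(1+2c_1)/c_2$ and suppose that*

$$\lambda_0=\kappa\sqrt{\frac{\log K}{N}}=o(1),\qquad\frac{\lambda_1}{N}=2\lambda_0,\qquad\frac{\lambda_2}{N}=O\Big(\frac{S\log K}{NK}\Big).$$

*Then for all large $N,K$, with probability at least $1-2K^{1+2c_1-c_2\kappa/12}$, which tends to one,*

$$(\hat b-b^0)'\hat\Sigma(\hat b-b^0)+\frac{\lambda_1}{N}\|\hat b-b^0\|_1\le4\Big(\frac{\lambda_1}{N}\Big)^2\frac{S}{\phi_0^2}. \tag{4}$$

Proof: see Appendix B.3.

Theorem 2.2 of Sun (2023) asserts, for sufficiently large $\kappa$, inequality (4) with the nonnegative term $2(\lambda_2/N)(K-1)\|b^0\|_1$ added on the right. It is therefore contained in the statement above.

**Corollary 2.2** (Convergence rate). *Under the conditions of Theorem 2.2, if $\phi_0$ is bounded away from zero, then*

$$\|\hat b-b^0\|_1=O_p\Big(S\sqrt{\frac{\log K}{N}}\Big),\qquad\|\hat b-b^0\|_2=O_p\Big(\sqrt{\frac{S\log K}{N}}\Big).$$

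Proof: see Appendix B.4.

The original proof of these rates also treats $\phi_0$ as bounded away from zero. In addition, it treats $\|b^0\|_1$ as bounded and uses a lower bound on the smallest eigenvalue of the population Gram matrix. These last two conditions are not needed here.

### 2.3 Discussion on the proofs

The original proof of the oracle inequality bounds the penalty below by $\omega_K\|\hat b\|_1$ at the estimator and above by $\omega_1\|b^0\|_1$ at the truth. These bounds do not cancel even when $\hat b=b^0$, which is the source of the remainder. The deterministic part then runs through displays (B.12)–(B.25) of that paper, splitting and recombining $\ell_1$ norms and ending with Young's inequality. The probabilistic part quotes a concentration theorem from Vershynin (2012).

Here the same linear function is used at both points, so only the difference $\hat b-b^0$ appears. The deterministic part consists of Lemma 1, one coordinatewise bound and one cancellation. The probabilistic part is proved directly from Markov's inequality. The saving comes from using two hypotheses of the theorem at the outset. The rate for $\lambda_2$ makes the weights nearly equal, and the freedom to take $\kappa$ large makes the noise small relative to them.

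The new proof also supplies a missing check. The original applies the restricted eigenvalue condition to $\hat b-b^0$ without verifying that this vector lies in the cone. If the condition is imposed on all $T$ with $|T|<K$, as it is written there, the step can be justified, because every vector lies in the cone of the set that omits its smallest coordinate. But the same fact forces $\hat\Sigma$ to be nonsingular, and hence $K\le N$. Our proof obtains the cone condition at $s_0$, so it works under Assumption 3, which permits $K>N$.

Another route to a bound of this type is the general theory of van de Geer (2014) and Stucky and van de Geer (2017). It covers many more penalties, as well as approximation error. It requires weak decomposability, dual norms, a first-order optimality lemma, and an eigenvalue adapted to the penalty, which must then be compared with $\phi_0$. None of these is used below.

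For grouping, the original proof relies on the Pigou–Dalton transfer principle. Figueiredo and Nowak (2014, Lemma 2.1) prove that principle for nonnegative vectors by following the ranks during a transfer. We need only one exchange of two entries, and it covers coefficients of either sign.

## 3 Conclusion

Both theorems of Sun (2023) follow, under their original hypotheses, from replacing the OWL penalty by a linear function that touches it at one point. When that point is the true coefficient, the result is the oracle inequality without its remainder. When it is a small perturbation of the estimator, the result is the grouping property.

## Appendix

## A The OWL penalty and the comparison inequality

Let $G$ be the finite set of vectors obtained from $(\omega_1,\dots,\omega_K)'$ by permuting entries and changing signs. Then

$$\Omega_\omega(b)=\max_{g\in G}g'b. \tag{5}$$

Indeed, $g'b$ is largest when the signs of $g$ agree with those of $b$ and, by the rearrangement inequality, larger weights are paired with larger $|b_j|$. Call $g\in G$ *active at* $a$ if $g'a=\Omega_\omega(a)$.

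**Lemma 1** (Linear comparison). *If $g$ is active at $a\in\mathbb R^K$, then*

$$\theta\|C(\hat b-a)\|_2^2\le\big[2\theta\,C'(\mu_R-Ca)-g\big]'(\hat b-a).$$

*Proof.* By (5), $g'\hat b\le\Omega_\omega(\hat b)$. Since $\hat b$ minimizes (2),

$$\theta\|\mu_R-C\hat b\|_2^2+g'\hat b\le\theta\|\mu_R-Ca\|_2^2+g'a.$$

Write $\mu_R-C\hat b=(\mu_R-Ca)-C(\hat b-a)$ and expand the square. □

## B Proof of theorems

### B.1 Proof of Theorem 2.1

Suppose that $\hat b_i\ne\hat b_j$, say $\hat b_i>\hat b_j$. Let $a=\hat b-t(e_i-e_j)$, where $e_i,e_j$ are coordinate vectors and $t>0$ is small enough that $a_i>a_j$. Let $g$ be active at $a$. Then $g_i\ge g_j$, since otherwise exchanging these two entries would increase $g'a$. Their absolute values are weights with different indices, so $g_i-g_j\ge\big||g_i|-|g_j|\big|\ge\lambda_2$.

The left side in Lemma 1 is nonnegative. Dividing by $t$, we get

$$\lambda_2\le g_i-g_j\le(C^{(i)}-C^{(j)})'(\mu_R-Ca).$$

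Letting $t\downarrow0$ gives $\lambda_2\le\|C^{(i)}-C^{(j)}\|_2\,\|\mu_R-C\hat b\|_2$. The first factor is at most $\sigma(f_i-f_j)\|\sigma_R\|_2$, because $|\mathrm{Cov}(R_n,f_i-f_j)|\le\sigma(R_n)\sigma(f_i-f_j)$ for each $n$. The second is at most $\|\mu_R\|_2$, by comparing (2) at $\hat b$ and at $0$. This contradicts the hypothesis. □

### B.2 Proof of Corollary 2.1

Changing the signs of both $f_j$ and $b_j$ leaves (2) unchanged. Apply Theorem 2.1 after this change. □

### B.3 Proof of Theorem 2.2

Put $\tau=\sqrt{(\log K)/N}$, so that $\lambda_1=2\kappa N\tau$. The rate for $\lambda_2$ and Assumption 2 give $(K-1)\lambda_2/\lambda_1=O(S\tau)=o(1)$. Hence, for large $N,K$, all weights lie in $[\lambda_1,\tfrac76\lambda_1]$, and also $\tau\le1$. Define the event

$$E=\Big\{\max_{1\le j\le K}|2\zeta_j|\le\tfrac16\lambda_1\Big\}.$$

**The bound on $E$.** Write

$$\lambda=\lambda_1/N,\quad\delta=\hat b-b^0,\quad P=\delta'\hat\Sigma\delta,\quad x=\|\delta_{s_0}\|_1,\quad y=\|\delta_{s_0^c}\|_1.$$

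Take $g$ active at $b^0$. Its signs outside $s_0$ do not affect $g'b^0$, so we choose them to make $g_j\delta_j\ge0$ there. Lemma 1 with $a=b^0$ gives, on $E$,

$$P\le\frac1N\sum_{j=1}^K(2\zeta_j-g_j)\delta_j\le\big(\tfrac16+\tfrac76\big)\lambda x+\big(\tfrac16-1\big)\lambda y=\tfrac43\lambda x-\tfrac56\lambda y. \tag{6}$$

Multiplying by $3/2$ and using $P,y\ge0$, we find $P+\lambda y\le2\lambda x$. In particular $y\le2x$, which is the cone condition. For $S<K$, the Cauchy–Schwarz inequality, (3) with $T=s_0$, and (6) give

$$\phi_0^2x^2\le S\phi_0^2\|\delta_{s_0}\|_2^2\le SP\le\tfrac43\lambda Sx. \tag{7}$$

Thus $x\le\tfrac43\lambda S/\phi_0^2$, and

$$P+\lambda(x+y)\le3\lambda x\le4\lambda^2S/\phi_0^2,$$

which is (4).

In the boundary case $S=K$, the set $s_0$ is not admissible in (3). Take instead a set $T$ that omits one smallest $|\delta_j|$. It satisfies the cone condition, and for $K\ge5$ we get $\phi_0^2\|\delta\|_2^2\le\tfrac54\phi_0^2\|\delta_T\|_2^2\le\tfrac54P$. The computation (7) now gives $x\le\tfrac53\lambda S/\phi_0^2$. Since $y=0$, the left side of (4) is at most $\tfrac73\lambda x\le\tfrac{35}{9}\lambda^2S/\phi_0^2$, so (4) holds again.

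**The probability of $E$.** Let $Z=c_2\zeta_{i,j}/2$. If $|Z|>u$, then $|\epsilon_i|$ or $|C_i^{(j)}|$ exceeds $\sqrt{2u/c_2}$. So $\mathbb P(|Z|>u)\le2c_1e^{-2u}$, and

$$\mathrm E\big(e^{|Z|}-1\big)=\int_0^\infty e^u\,\mathbb P(|Z|>u)\,du\le2c_1.$$

As $\tau\le1$, the exponential series gives $e^{\pm\tau Z}\le1\pm\tau Z+\tau^2(e^{|Z|}-1)$. Since $\mathrm EZ=0$, it follows that $\mathrm Ee^{\pm\tau Z}\le e^{2c_1\tau^2}$. Apply Markov's inequality to $\exp(\pm\tau c_2\zeta_j/2)$, using independence over $i$ and $N\tau^2=\log K$:

$$\mathbb P\big(\pm2\zeta_j>\tfrac16\lambda_1\big)\le\exp\big(2c_1N\tau^2-\tfrac1{12}c_2\kappa N\tau^2\big)=K^{2c_1-c_2\kappa/12}.$$

Summing over the $K$ columns and the two signs gives $\mathbb P(E^c)\le2K^{1+2c_1-c_2\kappa/12}$. □

### B.4 Proof of Corollary 2.2

Work on $E$, with the notation of Appendix B.3. By (4), $\|\delta\|_1\le4\lambda S/\phi_0^2$. This gives the first rate, and also the second if $S=0$.

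For $1\le S<K$ we use a standard estimate, as in Bellec et al. (2018, Section 3). Let $T$ index the $S$ largest $|\delta_j|$. Then $\|\delta_{T^c}\|_1\le y\le2x\le2\|\delta_T\|_1$, so

$$\|\delta_{T^c}\|_2^2\le\frac{\|\delta_T\|_1}{S}\,\|\delta_{T^c}\|_1\le\frac{2\|\delta_T\|_1^2}{S}\le2\|\delta_T\|_2^2.$$

By (3) and (4), $\|\delta\|_2^2\le3P/\phi_0^2\le12\lambda^2S/\phi_0^4$. For $S=K$, the same bound follows from $\phi_0^2\|\delta\|_2^2\le\tfrac54P$, shown above. Since $\lambda=2\kappa\sqrt{(\log K)/N}$, the second rate follows. □
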